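# The Price of Gaming an NP-Hard Test for Fair Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi call the output of an outlier detector unfair if some disjunction of $m$ protected status variables covers all but at most $\beta$ outliers and at most $\alpha$ of the $n$ normal points. They argue that the **NP**-hardness of this test prevents efficient gaming. We study a detector that keeps its outliers and flags additional *decoys*. Let $\Delta=\alpha m/n$. When $\alpha$, $\beta$ and $m$ are small fractions of $n$, we show that $(1+\varepsilon)(\Delta+2\beta)+O_\varepsilon(1)$ random decoys pass the test with probability $0.99$ on every data set. For $\beta=0$ the leading constant is optimal. If $k$ decoys can pass, then an expected $O(k\log n)$ runs of the test find $K=O(k\log m/\eta)$ decoys that pass at threshold $(1-\eta)\alpha-K$. For every small fixed $\eta$, the factor $(\log m)/\eta$ is optimal up to an absolute constant for polynomial-time algorithms with an **NP** oracle, unless the polynomial hierarchy collapses. With no slack in the threshold, it is $\Sigma_2^p$-hard to decide whether $m^\varepsilon$ decoys suffice or $\Omega(\Delta)$ are needed, even when $\Delta=\Theta(m)$.

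## 1 Introduction & Motivation

Outlier detection (OD) decides who is investigated for fraud or intrusion, so its output is a natural subject for audits. Davidson and Ravi [6] proposed an audit that examines all disjunctions of protected status variables (PSVs) at once. It uses an integer linear program (ILP) to search for an *explanation*: a disjunction that covers nearly all outliers and few normal points. They proved the search **NP**-hard and presented as a main consequence that no efficient detector can game the audit unless **P** = **NP**. Hardness has similarly been proposed as a defense against manipulation of elections [1].

Their proof concerns the auditor's task, however. The detector only has to produce one output that passes, and it can use the same ILP solver. Gaming is not formally defined in [6]. We formalize it as keeping every original outlier while flagging as few additional people as possible.

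| Group | People | Outliers |
|---|---|---|
| `Senior`, `Female` | 10 | 8 |
| `Senior`, `Male` | 10 | 8 |
| `Junior`, `Female` | 90 | 0 |
| `Junior`, `Male` | 90 | 0 |

**Table 1.** An output that targets seniors.

**A Motivating Example.** In Table 1 the explanation `Senior` covers all 16 outliers and only 4 normal points. Suppose the detector also flags one junior man. An explanation of all the outliers must now contain `Junior` or `Male`, so it covers at least 91 normal points. The output passes for $\beta=0$ and every $\alpha\le 90$, although the treatment of seniors has not changed.

**Core Results.** We identify three regimes, each with an upper and a lower bound.

1. *Blind gaming.* When $\alpha,\beta,m\ll n$, about $\Delta+2\beta$ random decoys pass (Theorem 1). The detector needs neither the PSVs nor a solver. Some data sets require more than $\lfloor\Delta\rfloor+\beta$ decoys.
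2. *Gaming with slack.* A detector that can run the test comes within a factor $O(\log m/\eta)$ of the fewest decoys, if the threshold is lowered by $\eta\alpha$ plus the decoy budget (Theorem 2). For small fixed $\eta$, improving this factor by more than a constant is $\Sigma_2^p$-hard (Theorem 3).
3. *Exact gaming.* For $\beta=0$ and no slack, beating the blind strategy by more than a constant factor is $\Sigma_2^p$-hard, even when $m^\varepsilon$ decoys would suffice (Theorem 4).

Thus, in this model, **NP**-hardness does not prevent gaming. What is intractable is gaming at nearly minimum cost, and that remains so for a detector with an ILP solver.

**Earlier Work.** Kearns et al. [18] relate subgroup auditing to agnostic learning and use oracles to learn randomized classifiers with additive fairness error. Recent work on audit manipulation [9, 22] concerns auditors who inspect a limited sample. Our auditor sees everything and solves its ILP exactly.

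For $\beta=0$ the audit is Red-Blue Set Cover [3], and gaming is a max-min covering problem. Feige et al. [8] and Gupta, Nagarajan and Ravi [12] approximate max-min set cover with *additive* costs. The latter lose only a logarithmic factor, by randomly rounding an LP dual. Our costs are submodular, and Corollary 1 gives a logarithmic reduction from max-min covering to ordinary covering for every monotone submodular cost.

Our algorithm uses the reweighting method of [2, 5], whose usual guarantee grows with the VC dimension. That dimension can be of order $m$ here, and the sampling inequality in Lemma 1 avoids this loss. Exact $\Sigma_2^p$-completeness is known for many blocking problems [10]. The use of dispersers and list decoding for $\Sigma_2^p$ inapproximability is due to Umans [21].

**Organization.** Section 2 defines the problem. Section 3 gives the two gaming strategies, and Section 4 discusses what they mean for an auditor. Section 5 proves the hardness results. Section 6 concludes.

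## 2 Notation and Definitions

### 2.1 Explanations and the Test

Let $\mathbb O$ and $\mathbb N$ be the disjoint sets of outliers and normal points, and let $\mathbb P$ be the set of binary PSVs. Put $n=|\mathbb N|$ and $m=|\mathbb P|$, both at least 2. Write $P(x)$ for the set of PSVs with value 1 at $x$.

An *explanation* $S\subseteq\mathbb P$ *covers* $x$ if $S\cap P(x)\ne\emptyset$, and *misses* $x$ otherwise. Its *cost* $c(S)$ is the number of points of $\mathbb N$ it covers. The function $c$ is monotone and submodular.

**Definition 2.1** ***(Test [6])*** *An output fails the $(\alpha,\beta)$-test if some explanation misses at most $\beta$ of its outliers and covers at most $\alpha$ of its normal points. Otherwise it passes.*

This is the $(\alpha,\beta)$-VOD test of [6]. Their $\alpha$-VOD test is the case $\beta=0$.

### 2.2 Decoys

**Definition 2.2** ***(Price of Gaming)*** *A decoy set $T\subseteq\mathbb N$ passes if the output $(\mathbb O\cup T,\ \mathbb N\setminus T)$ passes. The minimum size of a decoy set that passes the $(\alpha,\beta)$-test is $\mathrm{OPT}(\alpha,\beta)$, which is infinite if there is none.*

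Costs always refer to the original set $\mathbb N$. Two facts follow from the definitions.

- If $T$ passes, every $S$ that misses at most $\beta$ points of $\mathbb O\cup T$ has $c(S)>\alpha$.
- If $T$ fails, some such $S$ has $c(S)\le\alpha+|T|$.

Throughout, $\Delta=\alpha m/n$.

## 3 Two Ways to Game the Test

### 3.1 Blind Gaming

A direct union bound over all explanations calls for about $m/\log(n/\alpha)$ random decoys when $\beta=0$. The correct number is $\Delta$, which is much smaller when $\alpha\ll n$.

**Theorem 1** *Let $0<\varepsilon<1/4$, and let $t$ be a positive integer. Suppose that*
$$(1-4\varepsilon)t\ge\Delta+2\beta,\qquad m\le\varepsilon n,\qquad \alpha+t\le 15^{-1/\varepsilon}n .$$
*Then a uniformly random set of $t$ decoys passes the $(\alpha,\beta)$-test with probability at least $1-2e^{-\varepsilon^2t/2}$.*

**Proof:** Put $\delta=(\alpha+t)/n$. The hypotheses give
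$$\delta m\le\Delta+\varepsilon t\le(1-3\varepsilon)t-2\beta. \tag{1}$$

Part 1: *A cheap explanation needs about one PSV per decoy.* Fix $S$ with $c(S)\le\delta n$. It covers at least $|S|+\varepsilon t$ decoys with probability at most $2^t\delta^{|S|+\varepsilon t}$. The sum over all $S$ is at most
$$2^t\delta^{\varepsilon t}(1+\delta)^m\le(2e\delta^\varepsilon)^t\le e^{-t},$$
where we used $\delta m\le t$. So, except with probability $e^{-t}$, every such $S$ covers fewer than $|S|+\varepsilon t$ decoys.

Part 2: *The PSVs of random points are not cheap.* We use a balanced assignment in the sense of [15]. Each normal point $x$ with $P(x)\neq\emptyset$ splits one unit of mass among $P(x)$. Let $b_p$ be the mass received by $p$, and choose the splitting to minimize $\sum_p b_p^2$. Clearly $\sum_{p\in S}b_p\le c(S)$ for every $S$.

Define $\theta_x=(m/n)\min_{p\in P(x)}b_p$, with $\theta_x=\infty$ if $P(x)$ is empty. By minimality, each point sends mass only to its least loaded PSVs. Hence $\theta_x>0$ and
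$$\sum_{x\in\mathbb N}\frac1{\theta_x}=\frac nm\sum_{p:\,b_p>0}\frac{b_p}{b_p}\le n .$$
Let $\psi_x=\min(1/\theta_x,2)$. Then $\theta_x\ge2-\psi_x$, and the average of $\psi_x$ is at most 1. Hoeffding's inequality, which holds without replacement [16], gives $\sum_{x\in T}\psi_x\le(1+\varepsilon)t$ except with probability $e^{-\varepsilon^2t/2}$.

Part 3: Suppose both conclusions hold and $T$ fails. Then some $S$ with $c(S)\le\delta n$ covers at least $t-\beta$ decoys. Shrink $S$ to a minimal set covering the same decoys. Each $p\in S$ now covers a decoy $x_p$ that no other member covers. Part 1 gives $|S|>t-\beta-\varepsilon t$. Therefore
$$\delta m\ge\frac mn\sum_{p\in S}b_p\ge\sum_{p\in S}\theta_{x_p}\ge2|S|-(1+\varepsilon)t>(1-3\varepsilon)t-2\beta,$$
which contradicts (1). ■

**Tightness.** Split $\mathbb N$ into $m$ equal classes, each with its own PSV, and give every outlier all PSVs. Any $\lfloor\Delta\rfloor$ PSVs cost at most $\alpha$. Thus $\mathrm{OPT}(\alpha,\beta)>\lfloor\Delta\rfloor+\beta$ whenever $\Delta\ge1$. For $\beta=0$, no strategy has a better worst-case leading constant than the blind one.

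### 3.2 A Sampling Inequality

On a particular data set, far fewer than $\Delta$ decoys may suffice. To find them, we measure the cost of extending $S$ to cover $x$:
$$d(x,S)=\min_{p\in P(x)}\big(c(S\cup\{p\})-c(S)\big),$$
with $\min\emptyset=\infty$. By submodularity, $d(x,S)$ does not increase as $S$ grows. Also, $S$ can be extended to cover a set $X$ at additional cost at most $\sum_{x\in X}d(x,S)$.

Put $\Lambda=8\ln(5m+5)$. The next lemma holds for all $2^m$ explanations simultaneously, yet loses only this logarithmic factor. Its proof uses a greedy decomposition of submodular functions, as in [11], at every scale.

**Lemma 1** *Form $R$ by including each point $x$ of a set $X\subseteq\mathbb N$ independently with probability $\pi_x$. With probability at least $3/4$, the following holds for all $S\subseteq\mathbb P$ and $\tau>0$. If $S$ misses $j$ points of $R$, then*
$$\sum_{x\in X}\pi_x\min\big(d(x,S),\tau\big)\le2j\tau+\Lambda\big(c(S)+\tau\big).$$

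**Proof:** For $H\subseteq\mathbb P$ and $z>0$, let $E(H,z)=\{x\in X:d(x,H)>z\}$. Write $\pi(E)=\sum_{x\in E}\pi_x$.

For fixed $H$, the function $d(\cdot,H)$ takes at most $m$ finite values. So at most $(m+1)^{r+1}$ distinct sets $E(H,z)$ have $|H|=r$. If one of them, $E$, has $\pi(E)>\Lambda(r+1)$, the Chernoff bound gives
$$\Pr\big[\,|R\cap E|\le\pi(E)/2\,\big]\le e^{-\pi(E)/8}\le(5m+5)^{-(r+1)}.$$
Since $\sum_{r\ge0}5^{-(r+1)}=1/4$, with probability at least $3/4$ all $H$ and $z$ satisfy
$$\pi(E(H,z))\le2|R\cap E(H,z)|+\Lambda(|H|+1). \tag{2}$$

Assume (2) and fix $S$. Order its members greedily, always taking one of largest marginal cost. The marginal costs satisfy $g_1\ge g_2\ge\cdots$ and sum to $c(S)$. Let $r(z)$ be the number of them that exceed $z$, and let $H_z$ consist of the first $r(z)$ members.

Every PSV in $S$ has marginal cost at most $z$ over $H_z$. Hence $S$ covers no point of $E(H_z,z)$, and $|R\cap E(H_z,z)|\le j$. Moreover, $E(S,z)\subseteq E(H_z,z)$. By (2),
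$$\pi(E(S,z))\le2j+\Lambda(r(z)+1).$$
Integrate over $0<z<\tau$ and use $\int_0^\infty r(z)\,dz=c(S)$. ■

### 3.3 Gaming by Running the Test

**Theorem 2** *Let $\alpha>0$, $0<\eta<1$ and $k\ge1$, and put $K=16k(2+\Lambda/\eta)$. If $\mathrm{OPT}(\alpha,\beta)\le k$, then Algorithm 1 returns at most $K$ decoys that pass the $((1-\eta)\alpha-K,\ \beta)$-test. In expectation, it runs that test at most $6k\ln n+2$ times and uses polynomial additional time.*

**Algorithm 1:** Gaming by reweighting

Set $t=K/4$ and $w_x=1$ for all $x\in\mathbb N$. Repeat the following round.

1. Let $\pi_x=t\,w_x/\sum_y w_y$ and $A=\{x:\pi_x\ge1\}$.
2. Form $R$ by including each $x\in\mathbb N\setminus A$ independently with probability $\pi_x$. Let $T=A\cup R$. If $|T|>K$, start a new round.
3. Run the $((1-\eta)\alpha-K,\beta)$-test on $T$. If $T$ passes, return it.
4. Otherwise let $S$ be the explanation found, and let $j$ be the number of points of $R$ it misses. Set $f(x)=0$ on $A$, and elsewhere set
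$$f(x)=\min\Big(\frac{d(x,S)}{\eta\alpha},\ \frac1{j+1}\Big).$$
5. If $\sum_x\pi_xf(x)\le t/(4k)$, multiply each $w_x$ by $1+f(x)$. Call this an *update*.

The truncation in Step 4 follows the idea of knapsack-cover inequalities [4].

**Proof:** Let $T^*$ pass the $(\alpha,\beta)$-test, with $|T^*|\le k$. Every explanation in Step 4 has $c(S)\le(1-\eta)\alpha$.

Part 1: *Each round returns or updates with probability at least $1/2$.* The expected size of $T$ is at most $t$, so $|T|>K$ with probability at most $1/4$. Thus, with probability at least $1/2$, we have $|T|\le K$ and the conclusion of Lemma 1 holds for $X=\mathbb N\setminus A$. If the round then reaches Step 4, take $\tau=\eta\alpha/(j+1)$. Since $c(S)+\tau\le\alpha$, the lemma gives
$$\sum_x\pi_xf(x)\le2+\Lambda/\eta=t/(4k).$$

Part 2: *In Step 4, $\sum_{x\in T^*}f(x)\ge1$.* Suppose not. Then at most $j$ points of $T^*\setminus A$ have $f(x)=1/(j+1)$. The values $d(x,S)$ of its other points sum to less than $\eta\alpha$. Extend $S$ to cover those other points, at total cost at most $\alpha$.

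The extension misses at most $\beta-j$ points of $\mathbb O\cup A$ and at most $j$ points of $T^*\setminus A$. This contradicts the choice of $T^*$.

Part 3: *There are few updates.* After $u\ge1$ updates the total weight is at most $ne^{u/(4k)}$. Since $1+f\ge2^f$ on $[0,1]$, Part 2 gives $\prod_{x\in T^*}w_x\ge2^u$. Some weight is therefore at least $2^{u/k}$, which forces $u\le3k\ln n$. Part 1 now bounds the expected number of rounds. ■

If $k$ is unknown, try $k=1,2,4,\dots$ and abandon a value once it has made more than $3k\ln n$ updates.

The analysis never requires the solver to find an explanation whenever one exists. With a heuristic that reports only valid explanations, the same bounds hold, and the algorithm ends with an output on which the heuristic reports none. The analysis also applies to other costs.

**Corollary 1** *Let $c$ be any monotone submodular function on $\mathbb P$ with $c(\emptyset)=0$, given by a value oracle, and suppose every point has a PSV. Let $F(T)$ be the least cost of a cover of $T$. Given a $\gamma$-approximation algorithm for this covering problem, one can find, in expected polynomial time, an $O(\gamma\log m)$-approximate maximizer of $F(T)$ subject to $|T|\le k$.*

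**Proof:** Assume the maximum $F^*$ is positive. It is within a factor $k$ of $\max_xF(\{x\})$, so we can try $O(\log 2k)$ values of $\alpha$, one of which lies in $[F^*/2,F^*)$.

Run Algorithm 1 with $\mathbb O=\emptyset$, $\beta=0$ and $\eta=1/2$, abandoning runs as above. In Step 3, split $T$ into $\lceil K/k\rceil=O(\log m)$ parts of size at most $k$ and cover each approximately. Report the union of these covers if it costs at most $\alpha/2$, and stop otherwise.

The analysis is unchanged. When the run with the correct $\alpha$ stops, some part has a computed cover of cost greater than $\alpha/(2\lceil K/k\rceil)$. Return the part with the most expensive computed cover over all runs. ■

## 4 Consequences for the Domain Expert

**Reading the Fairness Score.** The largest $\alpha$ at which an output passes with $\beta=0$ is proposed in [6] as a measure of fairness. In the range of Theorem 1, $t$ random decoys raise this score to at least about $tn/m$, whatever the original outliers were.

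Even one decoy can be enough. It fails only if it has a PSV held by at most $\alpha+1$ normal points, and at most $m(\alpha+1)$ points have such a PSV. The Census experiments of [6] use $m=36$. If $\alpha+1\le n/100$, a single random decoy then passes with probability at least $0.64$.

**Setting Parameters.** Suppose an explanation of cost at most $\alpha$ misses only $\beta_0\le\beta$ of the original outliers. Then $\mathrm{OPT}(\alpha,\beta)>\beta-\beta_0$, because the same explanation can ignore that many decoys. Increasing $\beta$ therefore gives protection that needs no complexity assumption.

## 5 Complexity of Gaming

### 5.1 Overview

In this section $\beta=0$, and we write $\mathrm{OPT}(\alpha)$. We prove two results.

1. With slack $\eta$, the factor in Theorem 2 is optimal up to a constant.
2. With no slack, the number of decoys in Theorem 1 is optimal up to a constant, even on instances with much smaller solutions.

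We model an ILP solver by an **NP** oracle, which can check whether a decoy set passes. A randomized polynomial-time oracle algorithm beating either bound would give $\Sigma_2^p\subseteq\mathbf{BPP}^{\mathbf{NP}}$ and collapse the polynomial hierarchy. Both reductions start from the following $\Sigma_2^p$-complete problem.

**Good String**

Given: A Boolean circuit $\varphi(a,b)$ with $a,b\in\{0,1\}^\nu$ and at most $\nu$ gates.

Question: Is some $a$ *good*, meaning that $\varphi(a,b)=0$ for every $b$?

A string $b$ with $\varphi(a,b)=1$ *refutes* $a$. By padding, we may assume that $\nu$ is large.

### 5.2 A Common Construction

**Outliers.** Consider variables with finite domains, subject to constraints given as forbidden partial assignments. Create a PSV $[X=v]$ for each variable $X$ and value $v$. Create two kinds of outliers.

- For each $X$, one outlier has all the PSVs $[X=v]$.
- For each forbidden assignment $X_1=v_1,\dots,X_r=v_r$, one outlier has all the PSVs $[X_i=v]$ with $v\ne v_i$.

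The PSVs of a satisfying assignment cover these outliers. Conversely, any cover contains a value for every variable. Call a variable *doubled* if the cover contains at least two of its values. Choosing one value per variable from the cover satisfies every constraint that has no doubled variable.

**Normal points.** Take a grid of points with $Q$ rows and $B$ columns. Each row has its own PSV, held by the points of that row. Each PSV $[X=v]$ is held by the points of certain columns, and no column is used twice. An explanation with $r$ rows and $s$ columns covers exactly
$$QB-(Q-r)(B-s) \tag{3}$$
grid points. The row PSVs let the auditor cover a decoy anywhere in the grid without doubling a variable.

### 5.3 Gaming with Slack

**Theorem 3** *There are absolute constants $c_0,\eta_0>0$ such that, for each fixed rational $\eta\in(0,\eta_0]$, it is $\Sigma_2^p$-hard, given a data set, $\alpha$ and $k$, to distinguish*
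$$\mathrm{OPT}(\alpha)\le k\qquad\text{from}\qquad\mathrm{OPT}((1-\eta)\alpha)>c_0\,k\log m/\eta .$$

We use Dinur's assignment tester [7]. For an absolute constant $\varepsilon_0\in(0,1]$, it converts a circuit $\Phi$ in polynomial time into binary constraints on the input bits of $\Phi$ and on auxiliary variables with constant-size domains. Every accepted input extends to a satisfying assignment. For an input at relative distance $\xi$ from the set of accepted inputs, every extension violates at least an $\varepsilon_0\xi$ fraction of the constraints.

We also need a concatenated code of a standard kind (see [20]).

**Lemma 2** *Let $s\ge2$ be a power of two. There are $k=(\nu s)^{O(1)}$ and a map $C:\{0,1\}^\nu\to[s]^k$ with the following property. Given $Z_1,\dots,Z_k\subseteq[s]$ with $\sum_j|Z_j|\le ks/8$, one can compute in time $(\nu s)^{O(1)}$ the list $\mathcal L(Z)$ of all $a$ such that $C(a)_j\in Z_j$ for at least $k/2$ indices $j$.*

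**Proof:** Take a field $\mathbb F$ of characteristic two with $1024\nu s<|\mathbb F|\le2048\nu s$. Identify $[s]$ with $\mathbb F_2^{\log_2 s}$ and fix an $\mathbb F_2$-linear surjection $\ell:\mathbb F\to[s]$. Let $f_a$ be the polynomial of degree less than $\nu$ with coefficients $a$. Put $k=|\mathbb F|^2$ and $C(a)_{u,v}=\ell(vf_a(u))$.

Fix $u$. Let $\rho_u$ be the average of $|Z_{u,v}|/s$ over $v$, and let $A_u(y)$ be the fraction of $v$ with $\ell(vy)\in Z_{u,v}$. The vectors
$$e_y(v,\sigma)=\mathbf 1[\ell(vy)=\sigma]-1/s\qquad(y\in\mathbb F)$$
have squared norm at most $|\mathbb F|$. They are orthogonal, because $\ell(vy)=\ell(vy')$ for exactly a $1/s$ fraction of $v$ when $y\ne y'$.

Apply Bessel's inequality to the indicator of $\{(v,\sigma):\sigma\in Z_{u,v}\}$. It gives $\sum_y(A_u(y)-\rho_u)^2\le s$. So at most $16s|\mathbb F|$ pairs $(u,y)$ satisfy $A_u(y)-\rho_u\ge1/4$.

If $a\in\mathcal L(Z)$, the average of $A_u(f_a(u))-\rho_u$ over $u$ is at least $3/8$. Hence $f_a$ passes through at least $|\mathbb F|/8$ of these pairs. Given $J$ pairs, the Guruswami–Sudan algorithm [13] lists all polynomials of degree at most $\nu$ through more than $\sqrt{\nu J}$ of them, in time polynomial in $J$ and $|\mathbb F|$. It applies because $|\mathbb F|/8>\sqrt{16\nu s|\mathbb F|}$. Check each candidate directly. ■

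**Proof of Theorem 3:** Set $\eta_0=\varepsilon_0/240$ and assume $\nu\ge1/\eta$. Let $h$ be the largest power of two at most $\eta_0/\eta$, and $\lambda$ the largest at most $\log_2\nu$. Apply Lemma 2 with $s=h\lambda$. The reduction is as follows.

1. Partition $[s]$ into $h$ blocks of size $\lambda$. For each $j\in[k]$ and each block, create a *cell* variable whose value is a subset of that block. The $kh$ cells describe sets $Z_1,\dots,Z_k$, and each has at most $\nu$ values.
2. Build a circuit $\Phi$. Its input consists of the Hadamard encodings of the cells, followed by enough $\nu$-bit strings to refute a list of maximum length. Repeat all encodings equally often, so that they form at least half of the input. The circuit accepts if the encodings are valid and consistent, $\sum_j|Z_j|\le ks/8$, and the supplied strings refute every member of $\mathcal L(Z)$. In particular, it accepts the encoding of empty sets.
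3. Apply the assignment tester to $\Phi$, obtaining $J$ constraints. Regard each encoding bit as a function of its cell, so that constraints on this bit become constraints on the cell. Create the outliers of Section 5.2.
4. Give each variable weight $kh$ times the number of constraints containing it, plus $J$ if it is a cell. With $G=Jkh$, the total weight $W$ lies in $[G,3G]$. Give each PSV $[X=v]$ as many columns as the weight of $X$. Let $B$ be the total number of columns, and set $Q=\lceil ks(B+1)/\eta\rceil$.
5. For each $j\in[k]$ and $\sigma\in[s]$, add a normal point $x_{j,\sigma}$ outside the grid. Its PSVs are $[X=v]$ for all $v\ni\sigma$, where $X$ is the cell for $j$ and the block of $\sigma$.
6. Set $\alpha=(1+4\eta)QW$.

*Suppose $a$ is good.* Flag the $k$ points $x_{j,C(a)_j}$, and let $S$ cover them and all outliers. Let the doubled variables have total weight $\xi G$. Then at most a $\xi$ fraction of the cells are doubled, and an assignment chosen from $S$ violates at most a $\xi$ fraction of the constraints.

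The corresponding input of $\Phi$ is within relative distance $\xi/\varepsilon_0$ of an accepted input, which describes some sets $Z_j$. Distinct Hadamard encodings differ in half their bits, so the two inputs differ in at most a $4\xi/\varepsilon_0$ fraction of the cells.

If the cell of a decoy is neither doubled nor changed, then $C(a)_j\in Z_j$. But $a\notin\mathcal L(Z)$, since $a$ cannot be refuted. Thus $(5\xi/\varepsilon_0)kh>k/2$, and so $\xi>\varepsilon_0/(10h)\ge24\eta$. Therefore $S$ covers at least
$$Q(W+\xi G)\ge(1+8\eta)QW>\alpha$$
grid points, none of which is a decoy. Hence $\mathrm{OPT}(\alpha)\le k$.

*Suppose no string is good.* Let $|T|\le ks/8$ and put $Z_j=\{\sigma:x_{j,\sigma}\in T\}$. Every member of $\mathcal L(Z)$ can be refuted, so these cell values extend to a satisfying assignment. Its PSVs, together with the rows of the grid points in $T$, cover $\mathbb O\cup T$. Their cost is at most
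$$QW+ks(B+1)\le(1+\eta)QW\le(1-\eta)\alpha .$$
Hence $\mathrm{OPT}((1-\eta)\alpha)>kh\lambda/8$.

The instance has size $\nu^{O(1)}$ with an absolute exponent. Thus $h\lambda/8\ge c_0\log m/\eta$ for an absolute $c_0>0$. ■

These instances have $\alpha\ge k\nu/\eta^2$. For large $\nu$, the additive term $K$ in Theorem 2, applied with slack $\eta/2$, is therefore below $\eta\alpha/2$. So the two theorems match.

### 5.4 Exact Gaming

**Theorem 4** *For all $\varepsilon,\delta_0\in(0,1)$ there is $\delta_1>0$ such that it is $\Sigma_2^p$-hard to distinguish*
$$\mathrm{OPT}(\alpha)\le m^\varepsilon\qquad\text{from}\qquad\mathrm{OPT}(\alpha)>\Delta/216,$$
*even when $\delta_1\le\alpha/n\le\delta_0$ and $m\le\delta_0n$. Moreover, unless $\mathbf P=\mathbf{NP}$, no deterministic polynomial-time algorithm finds a passing set of at most $\Delta/216$ decoys on all such instances with $\mathrm{OPT}(\alpha)\le m^\varepsilon$.*

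For small $\delta_0$, Theorem 1 shows that $\lceil2\Delta\rceil$ random decoys pass on these instances with high probability.

The reduction must let the auditor absorb any $\Omega(\Delta)$ decoys while leaving no spare budget for doubling a variable. We achieve this by forcing the auditor to buy a fixed number of rows, with great freedom in choosing them.

**Proof:** Fix $\gamma=\varepsilon/4$ and a sufficiently large constant integer $q$. Let $M$ be a power of four, polynomial in $\nu$, to be chosen below. Let $R$ be the least power of four that is at least $M^{2\gamma}$. Put $U=RM$ and identify $[U]$ with $[R]\times[M]$.

Part 1: *A small verification system.* View each string of length at most $\nu$ as a string of length $\nu+1$ by appending $10\cdots0$. We use the extractor of [14, Theorem 1.5] with error $1/4$ and min-entropy $\kappa=\lceil(1+\gamma)\log_2M\rceil$. It is a polynomial-time map $E(p,\sigma)\in[M]$ with $D=\nu^{O_\gamma(1)}$ seeds $\sigma$. If $p$ is uniform on at least $L=2^\kappa$ strings and $\sigma$ is uniform, its output is within statistical distance $1/4$ of uniform.

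Write $\Gamma(p)=\{E(p,\sigma):\sigma\in[D]\}$. Whenever $|Z|\le M/2$, it follows that
$$\text{fewer than }L\text{ strings }p\text{ satisfy }\Gamma(p)\subseteq Z. \tag{4}$$

Introduce Boolean variables describing an index $\rho\in[R]$, a set $Z\subseteq[M]$, and, for each $0\le j\le\nu$, a list of $L$ strings of length $j$. Impose two requirements.

- **(V1)** For each listed $p$ of length $j<\nu$ and each bit $e$, the assignment supplies either a pointer to an occurrence of $pe$ in list $j+1$, or a seed $\sigma$ with $E(pe,\sigma)\notin Z$.
- **(V2)** For each string in list $\nu$, the assignment supplies a refuting string.

Use additional variables for the pointers, seeds, choices, refuting strings and circuit gates. A lookup in a list or in $Z$ needs no new variables, since we can forbid the offending partial assignments separately for each address. There are polynomially many constraints.

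For a constant $c_1$ depending only on $\gamma$, the number $V$ of Boolean variables is at most $M^{1+\gamma}\nu^{c_1}$, and $4\nu D\le\nu^{c_1}$. Choose $M$ to be the least power of four with $M^\gamma\ge\nu^{c_1}$. Then
$$V\le U,\qquad R\nu D\le M^{3\gamma}. \tag{5}$$

Part 2: *Slots.* The grid has rows $[U]\times[q^2]$, so $Q=q^2U$. Since $U$ is a square, there is an explicit 8-regular graph on $[U]$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [17, Section 8]. Take its least power whose normalized eigenvalue bound $\mu$ satisfies $\mu^2\le1/(2q^2)$. This power has degree $O(q^{17})$.

By Tanner's inequality [17], a vertex set $Y$ has at least $|Y|/(\mu^2+|Y|/U)$ neighbors. This is at least $q^2|Y|$ when $|Y|\le U/(2q^2)$.

Create a *slot* for each $u\in[U]$. It is adjacent to row $(v,i)$ if $v=u$ or $v$ is a neighbor of $u$. Any $r\le U/4$ rows involve at least $\lceil r/q^2\rceil$ vertices, and $\lceil r/q^2\rceil\le U/(2q^2)$. So these rows have at least $r$ adjacent slots. By Hall's theorem, any set of at most $U/4$ rows can be matched into the slots.

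Each slot has at most $q^{20}$ adjacent rows. Give it 20 *digit* variables with domain $[q]$, and fix a map from digit strings onto its adjacent rows. We say that the slot *names* the resulting row. Add three requirements.

- **(S1)** Different slots name different rows.
- **(S2)** If a slot names row $((\rho,z),1)$, where $\rho$ is the chosen index, then $z\in Z$.
- **(S3)** The explanation contains the PSV of every named row.

Encode (V1), (V2), (S1) and (S2) by outliers as in Section 5.2. For (S3), take the outlier that would forbid a given digit string of a slot, and also give it the PSV of the row named. Do this for every slot and digit string.

Part 3: *The budget.* Let $B=Q/2$, and give each PSV $[X=v]$ one column. At most $20qU+2V\le Q/4$ columns are used. The number of variables is $s_0=20U+V\le21U$. Set
$$\alpha=QB-(Q-U)(B-s_0).$$
Then $n=Q^2/2$, $Q\le m\le5Q/4$ and $1/q^2\le\alpha/n\le43/q^2$. This gives the stated restrictions, and also $\Delta/216\le U/4$.

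We claim that if $S$ covers $\mathbb O$ and $c(S)<\alpha+Q/4$, then no variable is doubled and the rows of $S$ are exactly the named rows.

Let $S$ have $r$ rows and $s$ columns, and suppose $y$ slots have a doubled digit. The other slots name distinct rows of $S$, so $r\ge U-y$ and $s\ge s_0+y$. By (3),
$$c(S)-\alpha\ge y\big((Q-U)-(B-s_0)\big)\ge yQ/4 .$$
Hence $y=0$, so $r\ge U$ and $s\ge s_0$. An additional row would cost at least $B-s_0\ge Q/4$, and an additional column at least $Q-U\ge Q/4$. Thus $r=U$ and $s=s_0$, which proves the claim.

Part 4: *Suppose $a$ is good.* For every $\rho\in[R]$, every nonempty prefix $p$ of $a$ and every $z\in\Gamma(p)$, flag a point of row $((\rho,z),1)$ in an unused column. By (5), there are at most $M^{3\gamma}$ decoys, which is less than both $m^\varepsilon$ and $Q/4$.

If this set failed, Part 3 would give a satisfying assignment that names all these rows, since each decoy has only its row PSV. By (S2), $\Gamma(p)\subseteq Z$ for every nonempty prefix $p$ of $a$. By induction, (V1) puts every prefix of $a$ in its list. Then (V2) refutes $a$, a contradiction. Hence $\mathrm{OPT}(\alpha)\le m^\varepsilon$.

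Part 5: *A small passing set reveals a good string.* Let $|T|\le U/4$. Choose $\rho$ so that
$$Z=\{z:\text{row }((\rho,z),1)\text{ meets }T\}$$
has at most $M/4$ elements. Let $\mathcal P_0$ contain the empty string, and define
$$\mathcal P_{j+1}=\{0^{j+1}\}\cup\{pe:p\in\mathcal P_j,\ e\in\{0,1\},\ \Gamma(pe)\subseteq Z\}.$$
By (4), each set has at most $L$ members, and all can be computed in polynomial time. Padded by repetition, they give lists that satisfy (V1). If $\mathcal P_\nu$ contains no good string, we can satisfy (V2) too.

One matching sends the rows meeting $T$ into the slots. Another sends every slot $u$ to row $(u,2)$. By the Mendelsohn–Dulmage theorem [19], their union contains a matching that saturates both the rows meeting $T$ and all slots. Let each slot name its partner. This satisfies (S1) and (S2). The resulting assignment and the named rows cover $\mathbb O\cup T$ at cost $\alpha$, so $T$ fails.

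Consequently, if $T$ passes, then $\mathcal P_\nu$ contains a good string. When there is no good string, $\mathrm{OPT}(\alpha)>U/4\ge\Delta/216$.

For the last assertion, take $\varphi(a,b)=\neg\chi(a)$ for a SAT instance $\chi$. The good strings are its satisfying assignments. The supposed algorithm, followed by a search of $\mathcal P_\nu$, would decide SAT. ■

## 6 Conclusions, Limitations & Future Work

The protection offered by an explanation-based test is governed by the quantity $\alpha m/n$, the tolerance $\beta$ and the slack in the threshold. When $\alpha,\beta,m\ll n$, random decoys achieve the worst-case price of gaming up to a constant factor. A detector that can run the test achieves the instance's own price up to a factor $O(\log m/\eta)$ at the relaxed threshold. Our hardness results show that neither guarantee can be improved by more than a constant in its regime, unless the polynomial hierarchy collapses.

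Our model allows the detector only to add outliers. When $\beta$ is a constant fraction of $|\mathbb O|$, the blind strategy enlarges the flagged set noticeably. The sharp constant in Theorem 1 requires $\alpha/n$ to be very small. The hardness results are worst-case statements that use outliers with many PSVs, and we have not studied real data sets. It remains open whether Theorem 4 holds when every point has a bounded number of PSVs, and whether its constant $1/216$ can be raised to $1-o(1)$.
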